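# A Derivative-Free Two-Point Search and DFP Method for Symmetric Equations with Explicit Global and Superlinear Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** We study systems of $n$ nonlinear equations whose Jacobian is continuous, is symmetric and has inverse bounded by $1/m$ on all of $R^n$. We globalize the Gauss-Newton based DFP method of Li and Fukushima by a derivative-free search that moves a pair of points, and we restart the DFP matrix after each search. The method converges from every starting point. Suppose that the Jacobian is also Lipschitz continuous with constant $L$, and that the initial guesses for $L$ and $m$ are at most $L$ and at least $m$, respectively. Then convergence is superlinear at an explicit rate. With $\Lambda=L\|F(x_0)\|/m^2$, the first $k$ iterations use $3k+O(n^{1/2}\Lambda^{3/4}+n\Lambda^{1/2})$ function values, plus $n$ times a logarithmic term. If exact Jacobians are available, $O(\Lambda^{3/4})$ evaluations, plus a logarithmic term, reduce the residual to $m^2/L$. The known bound for damped Newton and Gauss-Newton methods is $O(\Lambda)$. These results need neither monotonicity nor an upper bound on the Jacobian.

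**Key words:** Symmetric equations, DFP method, derivative-free search, evaluation complexity, superlinear convergence.

**AMS Subject Classification:** 65H10, 90C53

## 1 Introduction

Let $F:R^n\to R^n$ be continuously differentiable with symmetric Jacobian $\nabla F(x)$. We are concerned with solving

$$F(x)=0 \tag{1.1}$$

from values of $F$. Symmetry means that $F=\nabla f$ for some function $f$, which need not be available. Since $\nabla F$ may be indefinite, (1.1) covers saddle point problems and the optimality conditions of equality constrained programs.

Li and Fukushima [9] combined a Gauss-Newton based DFP update with a derivative-free line search. They proved global and superlinear convergence when $\|\nabla F\|\le M$, $\|\nabla F^{-1}\|\le 1/m$ and $\nabla F$ is Lipschitz continuous with constant $L$. They later treated asymmetric Jacobians by a Broyden-like method [10]. These theorems are asymptotic. For the classical DFP method, it has recently been shown that strong Wolfe steps can fail on uniformly convex functions with Hölder continuous Hessian [11].

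Explicit bounds have since been found for other methods. A central quantity is

$$\Lambda=L\|F(x_0)\|/m^2 .$$

Suitably damped Newton and Gauss-Newton methods reduce $\|F\|$ to the level $m^2/L$, where quadratic convergence sets in, with $O(\Lambda)$ Jacobians [14], [17]. With difference Jacobians, this amounts to $O(n\Lambda)$ function values. Yudin and Gasnikov [22] proved that the order $\Lambda$ is optimal for methods of Gauss-Newton type, on a class that includes underdetermined systems. Evaluation bounds for derivative-free line searches are given in [6]. Faster global rates [12] and explicit global superlinear rates [7] are known under monotonicity assumptions.

The closest recent work is that of Su, Zhang and Zhao. For symmetric equations with bounded and uniformly nonsingular Jacobian, they obtain a dimension-free bound that needs no modulus of continuity of $\nabla F$ [20]. They also analyze the alternation of gradient descent and gradient ascent steps [21], which Shugart and Altschuler [19] had used for quadratics. Such bounds avoid $L$ but depend on $M/m$.

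Our aim is to turn the theorem of [9] into a quantitative one, and to show that symmetry lowers the order $\Lambda$ with no dependence on $M$. Assuming symmetry and $\|\nabla F^{-1}\|\le1/m$ on $R^n$, we prove the following for a modification of the method of [9].

- It converges globally, without Lipschitz continuity or boundedness of $\nabla F$ (Theorem 4.1).
- Let $\nabla F$ be Lipschitz continuous, and let the initial guesses for $L$ and $m$ be at most $L$ and at least $m$. Then convergence is Q-superlinear, and $\|F(x_k)\|\le (C\log(2+n\Lambda)/k)^{k/2}\|F(x_0)\|$ with an absolute constant $C$ (Theorem 4.2).
- Under the same conditions, and apart from logarithmic terms, the counts $\Lambda$ and $n\Lambda$ above become $\Lambda^{3/4}$ and $n^{1/2}\Lambda^{3/4}+n\Lambda^{1/2}$ (Theorem 4.3).

When $\nabla F$ is also bounded and $m,L,M$ are known, the search alone has a dimension-free bound (Theorem 4.4). To our knowledge, no bound of order $o(\Lambda)$ independent of $M$ and $n$ was known for the number of Jacobian and function evaluations on this class.

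The new ingredient is a merit function of two points that can be modelled to third order using Jacobians only. It is related in spirit to the paired steps of [19], [21]. Several other devices are borrowed. Penalizing a gradient is familiar from exact augmented Lagrangians [2]. The step count follows the reasoning behind the $\epsilon^{-3/2}$ bound of Nesterov and Polyak [15], and the reuse of old matrices follows [3], [4]. The local analysis is a bounded deterioration argument [1], and rates of the form $k^{-k/2}$ were established for minimization in [8], [18].

Section 2 describes the search and the algorithm. Section 3 gives the assumptions and analyzes the search. Section 4 contains the convergence theorems, and Section 5 discusses their limits. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. All constants implied by $O(\cdot)$ are absolute.

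## 2 A Derivative-Free Two-Point Search and DFP Method

We begin with an informal explanation. A damped Newton step of length $\Delta$ gains at least $m\Delta$ in the linearized residual and may lose about $L\Delta^2$ through nonlinearity. This restricts $\Delta$ to about $m/L$ and leads to the count $\Lambda$.

Consider instead $f(\xi+\eta)-f(\xi-\eta)$ as a function of $\xi$. If $\eta$ points along $F(\xi)$ and has length $r\approx(\|F\|/L)^{1/2}$, this difference is comparable to $r\|F(\xi)\|$. Its gradient $F(\xi+\eta)-F(\xi-\eta)$ has norm at least $2mr$, and two Jacobians give its Hessian. A step now gains about $mr\Delta$ and loses about $L\Delta^3$, which permits $\Delta\approx\Lambda^{1/4}m/L$.

To make this precise, for $\sigma>0$ define

$$a(\xi,\eta)=\tfrac12\big[F(\xi+\eta)-F(\xi-\eta)\big],\qquad b(\xi,\eta)=\tfrac12\big[F(\xi+\eta)+F(\xi-\eta)\big]-\sigma\eta,$$

$$S(\xi,\eta)=\tfrac12\big[f(\xi+\eta)-f(\xi-\eta)\big]-\tfrac{\sigma}{2}\|\eta\|^2,\qquad \Psi=S+\frac{\|b\|^2}{\sigma}.$$

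Then $a=\nabla_\xi S$ and $b=\nabla_\eta S$. The search will decrease $\Psi$ without evaluating it.

Jacobians are replaced by differences. Given $u\in R^n$, $t>0$ and an orthonormal basis $v_1,\dots,v_n$, let $A(u,t)$ be the symmetric matrix with

$$v_j^TA(u,t)v_i=v_j^Tz_i\quad(j\ge i),\qquad z_i=\frac{F(u+tn^{-1/2}v_i)-F(u)}{tn^{-1/2}}. \tag{2.1}$$

This *difference matrix* costs $n$ function values once $F(u)$ is known. The coordinate basis may be used everywhere except in Theorem 4.4.

The search keeps estimates $\mu$ of $m$ and $\ell$ of $L$, which carry over from one call to the next. An integer $\bar K\ge1$ limits how long a matrix is reused.

**Procedure 1** (input: a point $x$ with $\rho=\|F(x)\|>0$)

**Step 0.** Put $\xi=x$, $\eta=0$, $j=0$ and

$$\Gamma=\max\{1,\ell\rho/\mu^2\},\quad K=\min\{\bar K,\lfloor\Gamma^{1/2}\rfloor\},\quad \sigma=4\mu\Gamma^{1/2},\quad r=\rho/\sigma,$$

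$$\omega=\tfrac14\mu K^{1/2}\Gamma^{1/4},\qquad \Delta=\frac{r}{20K^{1/2}\Gamma^{1/4}},\qquad N=6400K^{1/2}\Gamma^{3/4}.$$

**Step 1.** If $j>N$, double $\ell$ and go to Step 0. Otherwise compute $a=a(\xi,\eta)$ and $b=b(\xi,\eta)$. If $K$ divides $j$, compute $A_\pm=A(\xi\pm\eta,\Delta)$ and set $A=\frac12(A_++A_-)$, $D=\frac12(A_+-A_-)$.

**Step 2.** Let
$$\varphi(d)=a^Td+\tfrac12d^TDd+\big(\|b+Ad\|^2-\|b\|^2\big)/\sigma .$$
Find $d$ such that

$$\|d\|\le\Delta,\quad \varphi(d)\le0,\quad\text{and}\quad \big[\ \varphi(d)\le-4\omega\Delta^2\ \text{ or }\ \|\nabla\varphi(d)\|\le9\omega\Delta\ \big]. \tag{2.2}$$

**Step 3.** Compute $b'=b(\xi+d,\eta)$. If $\|b'\|<\sigma\Delta$ and $\varphi(d)>-4\omega\Delta^2$, go to Step 5.

**Step 4.** Let $h=b'/\max\{\sigma,\|b'\|/\Delta\}$. Replace $(\xi,\eta,j)$ by $(\xi+d,\eta+h,j+1)$ and go to Step 1.

**Step 5.** If $\|F(\xi+d)\|\le\rho/2$, return $\xi+d$. Otherwise let $\tilde\eta=\eta+2(b+Ad)/\sigma$. Halve $\mu$ if $\|a(\xi+d,\tilde\eta)\|<\mu\|\tilde\eta\|$, and double $\ell$ if not. Go to Step 0.

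A *run* is the work from one execution of Step 0 until the next one or until the procedure returns. A run that returns a point is *successful*. The parameters satisfy

$$\omega\le\frac{\sigma}{16},\quad \Delta\le\frac r{20},\quad r\le\frac{\rho}{4\mu},\quad \omega\Delta=\frac{\mu r}{80},\quad N\Delta=\frac{80\rho}{\mu},\quad N\omega\Delta^2=\sigma r^2. \tag{2.3}$$

The following lemma shows that Step 2 can always be carried out.

**Lemma 2.1** *Every global minimizer of $\varphi$ on the ball $\|d\|\le\Delta$ satisfies (2.2).*

**Proof** Write $\varphi(d)=g^Td+\frac12d^THd$, where

$$g=a+2Ab/\sigma,\qquad H=D+2A^2/\sigma. \tag{2.4}$$

By the optimality conditions for the trust region problem [13], there is $\lambda\ge0$ such that $(H+\lambda I)d=-g$, $H+\lambda I$ is positive semidefinite, and $\lambda(\Delta-\|d\|)=0$. Hence

$$\varphi(d)=-\tfrac12d^T(H+\lambda I)d-\tfrac12\lambda\|d\|^2\le-\tfrac12\lambda\Delta^2\le0.$$

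If $\varphi(d)>-4\omega\Delta^2$, then $\lambda<8\omega$, and so $\|\nabla\varphi(d)\|=\lambda\|d\|\le8\omega\Delta$. □

We now place the search inside a DFP method.

**Algorithm 1**

**Step 0.** Take $x_0\in R^n$, a symmetric positive definite $B_0$, numbers $\mu_0,\ell_0>0$ and an integer $\bar K\ge1$. Put $\mu=\mu_0$, $\ell=\ell_0$, $\gamma=1/\mu_0$, $\tau_0=0$ and $k=0$.

**Step 1.** Compute
$$q_k=\gamma^{-1}\big[F(x_k+\gamma F(x_k))-F(x_k)\big],\qquad p_k=-B_k^{-1}q_k,\qquad \nu_k=\frac{\|F(x_k+p_k)\|}{\|F(x_k)\|}.$$

**Step 2.** If $\tau_k+\nu_k^2>1/4$, go to Step 4.

**Step 3.** Accept the DFP step: $x_{k+1}=x_k+p_k$ and $\tau_{k+1}=\tau_k+\nu_k^2$. Put $s_k=p_k$, $\delta_k=F(x_{k+1})-F(x_k)$ and $y_k=\gamma^{-1}[F(x_k+\gamma\delta_k)-F(x_k)]$. If $y_k^Ts_k>0$, set

$$B_{k+1}=\Big(I-\frac{y_ks_k^T}{y_k^Ts_k}\Big)B_k\Big(I-\frac{s_ky_k^T}{y_k^Ts_k}\Big)+\frac{y_ky_k^T}{y_k^Ts_k}, \tag{2.5}$$

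and otherwise set $B_{k+1}=B_k$. Go to Step 5.

**Step 4.** Obtain $x_{k+1}$ by applying Procedure 1 to $x_k$, and put $\tau_{k+1}=0$. Set $B_{k+1}=A(x_{k+1},\gamma\|F(x_{k+1})\|)^2$ if this matrix is nonsingular, and $B_{k+1}=B_k$ otherwise.

**Step 5.** Increase $k$ by one and go to Step 1.

The algorithm stops as soon as an iterate solves (1.1), and we disregard this case. Every $B_k$ is positive definite. For $\gamma=1$, Steps 1 and 3 are the unit step iteration of [9], in which $B_k$ approximates $\nabla F(x_k)^2$. Whichever branch is taken,

$$\|F(x_{k+1})\|\le\tfrac12\|F(x_k)\|. \tag{2.6}$$

## 3 Assumptions and Preliminary Lemmas

We use the following conditions.

**Assumption A:** (i) $F$ is continuously differentiable on $R^n$ and $\nabla F(x)$ is symmetric for all $x$.

(ii) There is $m>0$ such that $\|\nabla F(x)p\|\ge m\|p\|$ for all $x,p\in R^n$.

(iii) There is $L>0$ such that $\|\nabla F(u)-\nabla F(v)\|\le L\|u-v\|$ for all $u,v\in R^n$.

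**Remarks** (1) Hadamard's theorem [16, Theorem 5.3.10] states that a continuously differentiable map of $R^n$ with uniformly bounded inverse Jacobian is a homeomorphism onto $R^n$. Thus under (i) and (ii), equation (1.1) has a unique solution $\bar x$. The mean value theorem applied to $F^{-1}$ gives

$$\|F(u)-F(v)\|\ge m\|u-v\|\qquad\text{for all }u,v. \tag{3.1}$$

(2) Since $m$ may be decreased and $L$ increased, **we always take $m\le\mu_0$ and $L\ge\ell_0$**, and define $\Lambda$ with these values. Choosing $\mu_0$ too large or $\ell_0$ too small will cost only a logarithmic term.

(3) In [9] the conditions, together with $\|\nabla F\|\le M$, are stated on a convex set containing a level set of $\|F\|$. We impose them on $R^n$ because the points $\xi\pm\eta$ may leave that level set.

Under (i) and (iii), the vectors in (2.1) satisfy $\|z_i-\nabla F(u)v_i\|\le Lt/(2\sqrt n)$. By symmetry, $\|A(u,t)-\nabla F(u)\|_F^2\le2\sum_i\|z_i-\nabla F(u)v_i\|^2$. Therefore, for every basis,

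$$\|A(u,t)-\nabla F(u)\|\le Lt. \tag{3.2}$$

By (3.1), $\|a(\xi,\eta)\|\ge m\|\eta\|$. Hence $\mu$ is halved only when $\mu>m$, and at all times

$$m/2<\mu\le\mu_0. \tag{3.3}$$

For a run started at $x$, let $U$ be the closed ball with center $x$ and radius $82\rho/\mu$. We call the run *regular* if, for all $u,v\in U$,

$$\|\nabla F(u)-\nabla F(v)\|\le\sigma/2\quad\text{when }\|u-v\|\le8r, \tag{3.4}$$

$$\|A(u,\Delta)-\nabla F(v)\|\le\omega\quad\text{when }\|u-v\|\le4K\Delta. \tag{3.5}$$

**Lemma 3.1** *Let (i) and (ii) hold. For a fixed $x$, every run with sufficiently large $\ell$ is regular. If (iii) also holds, every run with $\ell\ge L$ is regular.*

**Proof** Let $M'$ bound $\|\nabla F\|$ on the ball with center $x$ and radius $166\rho/m$. By (2.3) and (3.3), this ball contains all points within distance $\Delta$ of $U$. So the left-hand sides of (3.4) and (3.5) are at most $2M'$ and $(1+\sqrt{2n})M'$. By (3.3), $\sigma$ and $\omega$ tend to infinity with $\ell$, uniformly in $\mu$. This proves the first claim.

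If (iii) holds and $\ell\ge L$, then $\sigma^2\ge16L\rho$, that is, $Lr\le\sigma/16$. This gives (3.4). By (3.2), the left-hand side of (3.5) is at most
$$5KL\Delta\le\frac{5K\sigma\Delta}{16r}=\frac\omega4 .\qquad\square$$

The next lemma describes the dependence of $\Psi$ on $\eta$.

**Lemma 3.2** *Let (i) hold and consider a regular run. Let $\|\xi-x\|\le81\rho/\mu$, $\|\eta\|\le4r$ and $b=b(\xi,\eta)$. Then*

$$\Psi(\xi,\eta)\ge\tfrac18\sigma\|\eta\|^2,\qquad \|F(\xi)\|\le\|b\|+\tfrac54\sigma\|\eta\|. \tag{3.6}$$

*If $h=tb/\sigma$ with $0<t\le1$ and $\|\eta+h\|\le4r$, then*

$$\Psi(\xi,\eta+h)\le\Psi(\xi,\eta)-\tfrac14\|h\|\,\|b\|. \tag{3.7}$$

**Proof** The Hessian of $S(\xi,\cdot)$ is $\frac12[\nabla F(\xi+\eta)-\nabla F(\xi-\eta)]-\sigma I$. By (3.4), it is within $\sigma/4$ of $-\sigma I$ on the ball $\|\eta\|\le4r$. Thus for any $h$ with $\|\eta+h\|\le4r$,

$$S(\xi,\eta+h)\le S(\xi,\eta)+b^Th-\tfrac38\sigma\|h\|^2,\qquad \|b(\xi,\eta+h)-b+\sigma h\|\le\tfrac14\sigma\|h\|. \tag{3.8}$$

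Take $h=-\eta$, and note that $S(\xi,0)=0$ and $b(\xi,0)=F(\xi)$. We obtain the second inequality of (3.6), and also $S(\xi,\eta)\ge b^T\eta+\frac38\sigma\|\eta\|^2$. Since $b^T\eta+\|b\|^2/\sigma\ge-\frac14\sigma\|\eta\|^2$, the first inequality follows.

For $h=tb/\sigma$, (3.8) gives $\|b(\xi,\eta+h)\|\le(1-\frac34t)\|b\|$. The change in $\Psi$ is therefore at most

$$\Big(t-\tfrac38t^2+(1-\tfrac34t)^2-1\Big)\frac{\|b\|^2}{\sigma}=\Big(-\tfrac12t+\tfrac3{16}t^2\Big)\frac{\|b\|^2}{\sigma}\le-\frac{t\|b\|^2}{4\sigma}.\qquad\square$$

We come to the main property of the search.

**Lemma 3.3** *Let (i) hold. In a regular run we always have $\|\eta\|\le3r$, and the run either is successful or ends by halving $\mu$.*

**Proof** We show by induction that whenever Step 1 is entered,

$$\|\eta\|\le3r,\qquad 0\le\Psi(\xi,\eta)\le\sigma r^2-j\omega\Delta^2. \tag{3.9}$$

For $j=0$ this holds because $\Psi(x,0)=\rho^2/\sigma=\sigma r^2$.

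Suppose (3.9) holds up to the current $j$. By (2.3), $j\le N$. So the run does not end in Step 1, and $\|\xi-x\|\le N\Delta=80\rho/\mu$. Each execution of Step 4 moves $\xi\pm\eta$ by at most $2\Delta$. Hence, for $\|z\|\le4\Delta$, the point $\xi\pm\eta+z$ lies in $U$ and within $2(K-1)\Delta+4\Delta\le4K\Delta$ of the point where $A_\pm$ was computed. Integrating (3.5) gives, for such $z$,

$$\|F(\xi\pm\eta+z)-F(\xi\pm\eta)-A_\pm z\|\le\omega\|z\|, \tag{3.10}$$

$$\big|f(\xi\pm\eta+z)-f(\xi\pm\eta)-F(\xi\pm\eta)^Tz-\tfrac12z^TA_\pm z\big|\le\tfrac12\omega\|z\|^2. \tag{3.11}$$

With $z=d$, (3.10) yields

$$\|b'-(b+Ad)\|\le\omega\Delta. \tag{3.12}$$

By convexity of the squared norm, $\|b'\|^2\le\|b+Ad\|^2+2\omega\Delta\|b'\|$. Together with (3.11), this gives

$$\Psi(\xi+d,\eta)-\Psi(\xi,\eta)\le\varphi(d)+\tfrac12\omega\Delta^2+2\omega\Delta\|b'\|/\sigma .$$

Suppose Step 4 is executed. Then $\|h\|\le\Delta$, so $\|\eta+h\|\le4r$, and (3.7) at the point $\xi+d$ shows that

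$$\Psi(\xi+d,\eta+h)-\Psi(\xi,\eta)\le\varphi(d)+\tfrac12\omega\Delta^2+\frac{2\omega\Delta\|b'\|}{\sigma}-\tfrac14\|h\|\,\|b'\|. \tag{3.13}$$

There are two cases.

- If $\|b'\|\ge\sigma\Delta$, then $\|h\|=\Delta$. Since $\varphi(d)\le0$ and $\omega\le\sigma/16$, the right-hand side of (3.13) is at most $\frac12\omega\Delta^2-\frac18\Delta\|b'\|\le-\frac32\omega\Delta^2$.
- If $\|b'\|<\sigma\Delta$, then $\varphi(d)\le-4\omega\Delta^2$ by Step 3. The right-hand side is at most $(-4+\frac12+2)\omega\Delta^2=-\frac32\omega\Delta^2$.

So the upper bound on $\Psi$ in (3.9) holds for $j+1$. By (3.6), the new value of $\Psi$ is nonnegative and $\|\eta+h\|^2\le8r^2$. This completes the induction.

The run must therefore reach Step 5. There $\|b'\|<\sigma\Delta$, and $\|\nabla\varphi(d)\|\le9\omega\Delta$ by (2.2). Put $\tilde h=2(b+Ad)/\sigma$, so that $\tilde\eta=\eta+\tilde h$. By (3.12), $\|\tilde h\|\le3\Delta$. Moreover,

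$$\nabla\varphi(d)=a+Dd+A\tilde h=a+\tfrac12\big[A_+(d+\tilde h)-A_-(d-\tilde h)\big].$$

Applying (3.10) with $z=d\pm\tilde h$, we get

$$\|a(\xi+d,\tilde\eta)\|\le\|\nabla\varphi(d)\|+4\omega\Delta\le13\omega\Delta<\mu r/5 .$$

If $\|a(\xi+d,\tilde\eta)\|<\mu\|\tilde\eta\|$, the run is successful or halves $\mu$. Otherwise $\|\tilde\eta\|<r/5$, so $\|\eta\|\le r/5+3\Delta$. Then (3.6) and $\Delta\le r/20$ give

$$\|F(\xi+d)\|\le\sigma\Delta+\tfrac54\sigma\big(r/5+3\Delta\big)\le\sigma r/2=\rho/2,$$

and the run is successful. □

**Lemma 3.4** *Let Assumption A hold. Algorithm 1 makes at most $2+\log_2\frac{L\mu_0}{\ell_0m}$ unsuccessful runs. Any $R$ of its runs together use*

$$O\big(R+\bar K^{-1/2}\Lambda^{3/4}+\Lambda^{1/2}\big)\ \text{ difference matrices}$$

*and*

$$O\big(R+\min\{\bar K^{1/2}\Lambda^{3/4},\Lambda\}\big)\ \text{ further values of }F.$$

**Proof** By Lemmas 3.1 and 3.3, $\ell$ is doubled only when $\ell<L$. Also, $\mu$ is halved only when $\mu>m$. This proves the first claim and shows that $\ell/\mu^2\le8L/m^2$ throughout.

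One run uses at most $2(N/K+1)$ difference matrices and $4(N+1)+3$ further values. Since
$$\min\{\bar K,\Gamma^{1/2}/2\}\le K\le\min\{\bar K,\Gamma^{1/2}\},$$
these numbers are $O(\bar K^{-1/2}\Gamma^{3/4}+\Gamma^{1/2})$ and $O(\min\{\bar K^{1/2}\Gamma^{3/4},\Gamma\})$. The runs with $\Gamma=1$ contribute $O(R)$.

In the remaining runs, $\Gamma=\ell\rho/\mu^2$. By (2.6), the successful run of iteration $k$ has $\Gamma\le8\Lambda2^{-k}$. Each unsuccessful run at least doubles $\ell/\mu^2$, so the $i$th one counted from the last has $\Gamma\le8\Lambda2^{-i}$. Hence the sum of $\Gamma^p$ over these runs is $O(\Lambda^p)$ for $p=\frac12,\frac34,1$. □

## 4 Global and Superlinear Convergence with Explicit Bounds

Global convergence does not require condition (iii).

**Theorem 4.1** *Let (i) and (ii) of Assumption A hold. Then Algorithm 1 is well defined, and*
$$m\|x_k-\bar x\|\le\|F(x_k)\|\le2^{-k}\|F(x_0)\|\qquad\text{for all }k.$$

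**Proof** Every run is finite, and $\mu$ is halved finitely often by (3.3). If a call of Procedure 1 never returned, it would double $\ell$ infinitely often. This contradicts Lemmas 3.1 and 3.3. The estimates follow from (3.1) and (2.6). □

For the rest of the section, all of Assumption A is in force. To study the DFP steps, put

$$J=\nabla F(\bar x),\qquad E_k=J^{-1}B_kJ^{-1}-I,\qquad \theta_k=L\|F(x_k)\|/m^2\le2^{-k}\Lambda .$$

**Lemma 4.1** *There are absolute constants $c_1>0$ and $C_1\ge1$ with the following property. If $\theta_k\le c_1$ and $\|E_k\|_F\le c_1$, then $p_k\ne0$, and with $\alpha_k=\|E_kJp_k\|/\|Jp_k\|$ we have*

$$\nu_k\le C_1(\alpha_k+\theta_k). \tag{4.1}$$

*If in addition the DFP step is accepted, then*

$$\|E_{k+1}\|_F\le\big(\|E_k\|_F^2-\alpha_k^2\big)^{1/2}+C_1\theta_k. \tag{4.2}$$

**Proof** Write $\rho=\|F(x_k)\|$ and $\theta=\theta_k$. Let $W$ be the closed ball with center $\bar x$ and radius $3\rho/m$. For $u,v\in W$ we have $F(u)-F(v)=G(u-v)$, where the averaged Jacobian $G$ satisfies $\|G-J\|\le3m\theta$. Hence

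$$\|J^{-1}G-I\|\le3\theta,\qquad\|GJ^{-1}-I\|\le3\theta. \tag{4.3}$$

Since $\|x_k-\bar x\|\le\rho/m$ and $\gamma\le1/m$, both $x_k$ and $x_k+\gamma F(x_k)$ lie in $W$. So $\hat p=Jp_k$ satisfies

$$(I+E_k)\hat p=-J^{-1}q_k=-F(x_k)+O(\theta\rho).$$

For small $c_1$ this gives $\rho/2\le\|\hat p\|\le2\rho$, and thus $x_k+p_k\in W$. Using (4.3) again,

$$F(x_k+p_k)=F(x_k)+\hat p+O(\theta\rho)=-E_k\hat p+O(\theta\rho).$$

This proves (4.1).

Suppose the step is accepted. Then $\|\delta_k\|\le3\rho/2$, so $x_k+\gamma\delta_k\in W$ and
$$J^{-1}y_k=\delta_k+O(\theta\rho)=\hat p+O(\theta\rho).$$
Put $w=\hat p/\|\hat p\|$ and $z=J^{-1}y_k/\|\hat p\|=w+O(\theta)$. For small $c_1$ we have $z^Tw\ge1/2$, so $y_k^Ts_k=\|\hat p\|^2z^Tw>0$. Formula (2.5) becomes

$$I+E_{k+1}=V(I+E_k)V^T+\frac{zz^T}{z^Tw},\qquad V=I-\frac{zw^T}{z^Tw}.$$

Let $\Pi=I-ww^T$. Both $V-\Pi$ and $zz^T/z^Tw-ww^T$ have Frobenius norm $O(\theta)$, and $\|I+E_k\|\le2$. Hence $\|E_{k+1}-\Pi E_k\Pi\|_F=O(\theta)$. Finally,
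$$\|\Pi E_k\Pi\|_F^2\le\|E_k\Pi\|_F^2=\|E_k\|_F^2-\alpha_k^2,$$
which proves (4.2). □

**Lemma 4.2** *There is an absolute constant $c>0$ such that, if $x_i$ is produced by Procedure 1 and $\sqrt n\,\theta_i\le c$, then the DFP step is accepted at every iteration $k\ge i$.*

**Proof** Put $C_2=5+2C_1$. Choose $c\le1/4$ so that $C_2c\le c_1$ and $2C_1^2(27+6C_1C_2)c^2\le1/4$.

By (3.2), the matrix $\hat A=A(x_i,\gamma\|F(x_i)\|)$ satisfies $\|\hat A-J\|\le2m\theta_i$. So $X=\hat AJ^{-1}$ satisfies $\|X-I\|\le2\theta_i\le1/2$. It follows that $B_i=\hat A^2$, that $E_i=X^TX-I$, and that $\|E_i\|_F\le5\sqrt n\,\theta_i\le5c$.

Let $k\ge i$, and suppose that steps $i,\dots,k-1$ were accepted. By (2.6), $\sum_{j=i}^k\theta_j\le2c$. Repeated use of (4.2) then gives $\|E_j\|_F\le C_2c\le c_1$ for $i\le j\le k$. Squaring (4.2), we obtain

$$\alpha_j^2\le\|E_j\|_F^2-\|E_{j+1}\|_F^2+3C_1C_2c\,\theta_j\qquad(i\le j<k).$$

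Adding these inequalities and $\alpha_k^2\le\|E_k\|_F^2$ gives $\sum_{j=i}^k\alpha_j^2\le(25+6C_1C_2)c^2$. Since $\tau_i=0$, (4.1) yields

$$\tau_k+\nu_k^2=\sum_{j=i}^k\nu_j^2\le2C_1^2\sum_{j=i}^k(\alpha_j^2+\theta_j^2)\le2C_1^2(27+6C_1C_2)c^2\le\tfrac14 .$$

So step $k$ is accepted as well. □

**Theorem 4.2** *Let Assumption A hold with $m\le\mu_0$ and $L\ge\ell_0$. Then Algorithm 1 calls Procedure 1 only $N_s=O(\log(2+n\Lambda))$ times. The sequence $\{x_k\}$ converges Q-superlinearly to $\bar x$, and*

$$\|F(x_k)\|\le\Big(\frac{2N_s+1}{4k}\Big)^{k/2}\|F(x_0)\|\qquad\text{for all }k\ge1. \tag{4.4}$$

**Proof** By Lemma 4.2, a call at an iteration $k$ with $2^{k+1}\ge\sqrt n\Lambda/c$ is the last one. This bounds $N_s$.

Let $t_k=\|F(x_{k+1})\|/\|F(x_k)\|$. Each call has $t_k^2\le1/4$. The other iterations form at most $N_s+1$ blocks of consecutive DFP steps, and on each block $\sum t_k^2\le1/4$ by Step 2. Hence $\sum_{k\ge0}t_k^2\le(2N_s+1)/4$. The arithmetic-geometric mean inequality gives (4.4).

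In particular, $t_k\to0$. Near $\bar x$ we have $m\|x-\bar x\|\le\|F(x)\|\le2\|J\|\,\|x-\bar x\|$, so the convergence of $\{x_k\}$ is Q-superlinear. □

We can now bound the total work.

**Theorem 4.3** *Let Assumption A hold with $m\le\mu_0$ and $L\ge\ell_0$, and put $Q=\log\frac{L\mu_0}{\ell_0m}$.*

*(a) Let $\bar K=n$. For every $k$, the number of values of $F$ used in the first $k$ iterations of Algorithm 1 is at most*

$$3k+O\Big(n^{1/2}\Lambda^{3/4}+n\Lambda^{1/2}+n\log(2+n\Lambda)+nQ\Big).$$

*(b) Let $\Lambda\ge1$, and use $\nabla F(u)$ in place of every $A(u,t)$. If $\bar K=1$, a point with $\|F(x)\|\le m^2/L$ is reached after $O(\Lambda^{3/4}+Q)$ evaluations of $F$ and $\nabla F$. If $\bar K\ge\Lambda^{1/2}$, it is reached after $O(\Lambda^{1/2}+Q)$ evaluations of $\nabla F$ and $O(\Lambda+Q)$ evaluations of $F$.*

**Proof** Steps 1 and 3 of Algorithm 1 use at most three new values of $F$. Step 4 adds one difference matrix to the cost of Procedure 1. By Theorem 4.2 and Lemma 3.4, the total number of runs is $R=O(\log(2+n\Lambda)+Q)$. Since a difference matrix costs $n$ values, Lemma 3.4 gives (a).

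Exact Jacobians are symmetric and satisfy (3.2), so the preceding results apply to them. By (2.6), the accuracy in (b) is reached within $\lceil\log_2\Lambda\rceil$ iterations. These contain $R=O(1+\log\Lambda+Q)$ runs, and Lemma 3.4 gives (b). □

For very large $n$, the search can be used by itself without forming any difference matrix in full.

**Theorem 4.4** *Let Assumption A hold and let $\|\nabla F(x)\|\le M$ on $R^n$. Suppose that $m$, $L$ and $M$ are known, and put $\kappa=M/m$. Then Procedure 1, with $\mu=m$, $\ell=L$ and $\bar K=1$, can be implemented so that its repeated application finds a point with $\|F(x)\|\le\epsilon\|F(x_0)\|$, $0<\epsilon<1$, using*

$$O\big(\kappa\Lambda^{3/8}+\Lambda^{7/8}+\kappa\log(2/\epsilon)\big)$$

*values of $F$.*

**Proof** By Lemmas 3.1 and 3.3 and by (3.1), every run is regular and successful.

We choose the basis in (2.1) as the computation proceeds. Note that

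$$A(u,t)v_i=z_i+\sum_{j<i}\big(v_i^Tz_j-v_j^Tz_i\big)v_j$$

does not depend on the later basis vectors. To multiply $A(u,t)$ by a vector $w$, append to the basis the normalized component of $w$ orthogonal to the vectors chosen so far, if that component is nonzero. Thus a product with $A_\pm$ costs at most one value of $F$, and a product with the matrix $H$ in (2.4) costs at most four.

We now satisfy (2.2) in a Krylov subspace, as in [5]. By (3.4) and (3.5), $\|D\|\le\sigma/4+\omega$ and $\|A\|\le M+\omega$. Since $\omega\le\sigma/16$,
$$\|H\|+8\omega\le T:=\sigma+4M^2/\sigma .$$
Let

$$i=\big\lceil(T/\omega)^{1/2}\big\rceil=O\big(\Gamma^{1/8}+\kappa\Gamma^{-3/8}\big),\qquad \mathcal K=\mathrm{span}\{g,Hg,\dots,H^{i-1}g\}.$$

If $g=0$, take $d=0$. Otherwise compute the orthogonal compression $H_{\mathcal K}$ of $H$ to $\mathcal K$, which takes at most $i$ products. Let $\bar d$ minimize $\varphi$ over $\{d\in\mathcal K:\|d\|\le\Delta\}$. If $\varphi(\bar d)\le-4\omega\Delta^2$, take $d=\bar d$.

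In the remaining case, the proof of Lemma 2.1 provides $\lambda\in[0,8\omega)$ such that $\tilde H=H_{\mathcal K}+\lambda I$ has spectrum in $[0,T]$ and $\tilde H\bar d=-g$. The identity

$$P(T\sin^2\vartheta)=\Big(\frac{\sin i\vartheta}{i\sin\vartheta}\Big)^2$$

defines a polynomial $P$ of degree $i-1$. It satisfies $P(0)=1$, and on $[0,T]$ it satisfies $0\le P(t)\le1$ and $tP(t)\le T/i^2\le\omega$.

Take $d=(I-P(\tilde H))\bar d$, so that $\|d\|\le\Delta$. Since $1-P(t)$ is divisible by $t$, the vector $d$ lies in the span of $g,\dots,H^{i-2}g$. Hence $Hd=H_{\mathcal K}d$, and

$$\|\nabla\varphi(d)\|=\|\tilde HP(\tilde H)\bar d+\lambda d\|\le9\omega\Delta,$$

$$\varphi(d)\le g^Td+\tfrac12d^T\tilde Hd=-\tfrac12\bar d^{\,T}\tilde H\big(I-P(\tilde H)^2\big)\bar d\le0 .$$

So (2.2) holds.

A run therefore costs $O(Ni)=O(\Gamma^{7/8}+\kappa\Gamma^{3/8})$ values. After $k$ calls we have $\Gamma\le\max\{1,2^{-k}\Lambda\}$. Summing over $0\le k<\lceil\log_2(1/\epsilon)\rceil$ proves the theorem. □

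## 5 Conclusion

For symmetric equations with uniformly nonsingular Jacobian on $R^n$, the two-point search makes the Gauss-Newton based DFP method globally convergent without a Lipschitz or boundedness condition on $\nabla F$. When $\nabla F$ is Lipschitz continuous, the asymptotic theorem of [9] becomes an explicit one. The global cost then grows like $\Lambda^{3/4}$, against $\Lambda$ in the known bound for damped Newton methods. After finitely many searches, each iteration is a plain DFP step with three function values.

Several limits should be noted. The results concern a modified method with restarts, and make no new claim about the line search of [9]. They assume exact arithmetic and count evaluations only, while each search step also solves a quadratic subproblem. The numerical constants are large and have not been optimized. The bounds do not subsume those of [20], which are independent of $L$ and are preferable when $\Lambda$ is very large relative to $M/m$. Finally, we have not proved that the exponent $3/4$ is optimal for symmetric equations.
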